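\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Convergence of the Incremental Delta-Bar-Delta Algorithm\\ with a Constant Meta Step-Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incremental Delta-Bar-Delta (IDBD) is the prototype of the meta-gradient methods, which learn their step-sizes together with their weights. Its convergence is hard to establish because nothing in the algorithm forces the step-sizes to decay, and nothing prevents them from decaying too quickly. We prove that the unmodified algorithm, with a small but constant meta step-size $\theta$, converges in linear regression with bounded data and correlated features. With high probability, every step-size decays like $1/n$ without any schedule, and the squared error of the last iterate is $O(1/n)$ in mean. We also identify the schedule through a limit ordinary differential equation (ODE). The proof first finds a nearly conserved quantity which bounds the step-sizes from below. A discounted Poisson equation then gives a Lyapunov function which remains valid when the step-sizes have different orders of magnitude. Finally, we show that $\theta$ must be restricted. For estimating a mean under noise $\pm\sigma$ there is a sharp threshold at $\theta\sigma^2=4/3$, above which the probability of converging to the mean is zero from every initialization.
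\end{abstract}

\section{Introduction}

Meta-gradient methods adjust the step-sizes of a learning algorithm by a second gradient descent, which runs on the same stream of data. The basic example is Sutton's IDBD algorithm \cite{sutton}, an online version of Jacobs' delta-bar-delta rule \cite{jacobs}. It keeps one step-size for each weight of a linear predictor. A step-size is increased when the current update of its weight agrees with a trace of the earlier updates, and is decreased otherwise. The size of these changes is set by a meta step-size $\theta$, which is held constant.

In this paper, we ask whether IDBD converges when the regression problem is stationary. For stochastic gradient descent, convergence under persistent noise is arranged by the user, who prescribes step-sizes with $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$. IDBD must produce suitable step-sizes from its own dynamics. To our knowledge, it has not been known since the algorithm appeared in 1992 whether it does so, even for one weight. We prove that it does when $\theta$ is small, in any dimension and at the usual $1/n$ rate. We also prove that it can fail with probability one when $\theta$ is larger, however small the initial step-size is.

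\subsection{Related literature}

\paragraph{Meta-gradient methods}
IDBD has been extended to neural networks \cite{smd}, temporal-difference learning \cite{tidbd}, other parameters of reinforcement learning \cite{xu} and general optimizers \cite{metaopt}. These papers give derivations and experiments. The sensitivity of IDBD to $\theta$ motivated the normalized variant in \cite{autostep}, and \cite{degris} reports that the best $\theta$ moves by orders of magnitude when the targets are rescaled. Guarantees are available for some relatives of IDBD. Hypergradient descent \cite{baydin} is analysed in \cite{chu} for convex problems with exact gradients. The paper \cite{wangge} studies a step-size which is tuned over repeated training runs.

\paragraph{Adaptive step-sizes in stochastic approximation}
Kesten's rule \cite{kesten,delyon} uses the data to decide when to advance along a prescribed decreasing sequence, so the decay is built in. The closest analysis of a meta-gradient rule is by Kushner and Yang \cite{ky}, for a scheme from \cite{bmp}. They confine a scalar step-size to a fixed interval and obtain an ODE for it as the meta step-size tends to zero. Plakhov and Cruz \cite{pc} study a scalar rule which multiplies the step-size by one of two constants, according to the signs of successive updates. In its convergent regime the limit need not be the desired root. Our convergence theorem keeps the meta step-size fixed, covers an infinite horizon and a vector of interacting step-sizes, and uses no projection or clipping of the step-sizes.

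\paragraph{Poisson equations and Lyapunov functions}
Poisson equations and perturbed Lyapunov functions are classical tools for averaging \cite{bmp,kyin}. Section \ref{sec:ode} combines a time rescaling, a Poisson equation and Gronwall's inequality, as \cite{ws} does for actor-critic algorithms. The nearly conserved quantity in Section \ref{sec:apriori} is analogous to the balance between the layers of a network under gradient flow \cite{du}.

\section{The IDBD Algorithm}

Let $(x_n,y_n)_{n\ge0}$ be i.i.d.\ samples in $\R^d\times\R$ with $y_n=x_n^\top w^*+\xi_n$. The algorithm maintains weights $w_n$, step-sizes $\alpha_n$ and traces $h_n$, all in $\R^d$. It starts from an arbitrary $w_0$, with $h_0=0$ and $\alpha_{0,i}=\eta>0$ for all $i$. With the prediction error $\delta_n=y_n-x_n^\top w_n$, the updates of \cite{sutton} are
\begin{equation}\label{idbd}
\begin{aligned}
\alpha_{n+1,i}&=\alpha_{n,i}\exp(\theta\,\delta_nx_{n,i}h_{n,i}),\\
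w_{n+1,i}&=w_{n,i}+\alpha_{n+1,i}\,\delta_nx_{n,i},\\
h_{n+1,i}&=h_{n,i}\max\{0,\,1-\alpha_{n+1,i}x_{n,i}^2\}+\alpha_{n+1,i}\,\delta_nx_{n,i}.
\end{aligned}
\end{equation}

\paragraph{Challenges for the analysis:}
The weights and traces need about $1/\alpha$ steps to mix, so convergence requires their mixing time to diverge. Since $\theta$ is constant, the time-scales of the step-sizes and the weights do not separate as $n\to\infty$. The step-sizes may also differ greatly from one another. When features are correlated, a slow weight drags the fast weights in a consistent direction, which pushes their step-sizes up. Lastly, the multiplicative update can make a step-size decay geometrically, which freezes its weight.

\paragraph{Outline of the proof:}
We first compute the mean meta-gradient when the step-sizes are held fixed. It is negative in every coordinate, and it determines the limit ODE. For fixed $\theta$, we show that the first-order noise cancels in $\alpha_i-\theta h_i^2/2$. This quantity stays positive, which rules out freezing and bounds the speed of $\log\alpha_i$. We then use a Poisson equation to turn the mean decrease of the step-sizes into a one-step Lyapunov inequality. The threshold $4/3$ is the value of $\theta\sigma^2$ at which the drift of $\alpha-\theta h^2/2$ changes sign on the set where this quantity vanishes.

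\section{Main Results}

\begin{assumption}\label{ass}
The variables $x_n$ and $\xi_n$ are bounded, and $H=\E[x_nx_n^\top]$ is positive definite. The noise satisfies $\E[\xi_n\mid x_n]=0$ and $\E[\xi_n^2\mid x_n]=\sigma^2>0$.
\end{assumption}

This assumption is in force throughout. For $\alpha\in(0,\infty)^d$, write $A=\diag(\alpha)$, $S=A^{1/2}HA^{1/2}$ and
\[
\rho_i(\alpha)=S_{ii}\big[(S+S_{ii}I)^{-1}\big]_{ii}.
\]
We have $\rho_i\le1$ because $S\succeq0$. Jensen's inequality gives $\rho_i\ge1/2$, with equality when $H$ is diagonal.

\begin{theorem}[Limit Equation]\label{thm:ode}
Fix $w_0$ and $T>0$. As $\eta\to0$ and $\theta/\eta\to0$,
\[
\sup_{t\le T}\big|\eta^{-1}\alpha_{\lfloor t/(\theta\eta)\rfloor}-\bar\alpha(t)\big|\to0\quad\text{in probability},
\]
where $\bar\alpha$ solves
\begin{equation}\label{ode}
\frac{d}{dt}\frac1{\bar\alpha_i}=\frac{\sigma^2H_{ii}}2\,\rho_i(\bar\alpha),\qquad\bar\alpha_i(0)=1.
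\end{equation}
In particular, $1+\sigma^2H_{ii}t/4\le1/\bar\alpha_i(t)\le1+\sigma^2H_{ii}t/2$.
\end{theorem}

The next theorem is our principal result. It holds for fixed $\theta$ and $\eta$.

\begin{theorem}[Convergence]\label{thm:main}
There are constants $\theta_0,c,C>0$, depending only on the law of $(x_n,\xi_n)$, with the following property. Let $0<\theta\le\theta_0$, $\eta>0$, $w_0\in\R^d$ and $r_0=|w_0-w^*|$. There is an event $\cE$ with
\begin{equation}\label{prob}
\Pp(\cE)\ge1-C\Big(\sqrt\eta+\frac{\theta r_0^2}{\sqrt\eta}\Big)
\end{equation}
such that, almost surely on $\cE$ and for every $i$,
\begin{equation}\label{as}
|w_n-w^*|^2+\alpha_{n,i}=O\Big(\frac{\log^2n}n\Big),\qquad\liminf_{n\to\infty}n\alpha_{n,i}\ge\frac c\theta.
\end{equation}
Moreover, for all $n\ge1$,
\begin{align}
\E\Big[\mathbf 1_{\cE}\Big(|w_n-w^*|^2+\frac1\theta\sum_i\alpha_{n,i}\Big)\Big]&\le\frac{C(1+\theta r_0^2/\eta)}{\theta^2n},\label{rate}\\
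\E\Big[\mathbf 1_{\cE}\sum_{k<n}|w_k-w^*|^2\Big]&\le\frac{Cr_0^2}\eta+\frac C\theta\log(2+\theta\eta n).\label{regret}
\end{align}
\end{theorem}

\begin{theorem}[Sharp Threshold]\label{thm:thr}
Let $d=1$ and $x_n=1$, and let $\xi_n=\pm\sigma$ with equal probabilities.
\begin{itemize}
\item[(a)] If $\theta\sigma^2<4/3$, then $\Pp(w_n\to w^*)\ge1-C(\eta+\theta|w_0-w^*|^2)$, where $C$ depends only on $\theta\sigma^2$.
\item[(b)] If $\theta\sigma^2>4/3$, then $\Pp(w_n\to w^*)=0$ for every $\eta>0$ and every $w_0$.
\end{itemize}
\end{theorem}

\begin{remark}
Some comments on these statements are in order.
\begin{itemize}
\item[(1)] By \eqref{as}, the learned step-sizes satisfy the Robbins--Monro conditions on $\cE$. No closeness of $w_0$ to $w^*$ is needed: if $\theta\le\eta$, the failure probability is $O(\sqrt\eta)$ for each $w_0$.
\item[(2)] Theorem \ref{thm:ode} gives the schedule $1/\alpha_{n,i}\approx1/\eta+c_i\theta\sigma^2H_{ii}n$, with a factor $c_i$ that stays in $[1/4,1/2]$. Thus IDBD also learns to divide by the diagonal of $H$, up to a factor of two.
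\item[(3)] The exceptional event in \eqref{prob} cannot be removed. Appendix \ref{app} gives an example in which IDBD fails with positive probability for every $\theta$ and $\eta$.
\item[(4)] The constants in Theorem \ref{thm:main} are not explicit. The exact threshold is proved only for the model of Theorem \ref{thm:thr}, and we do not treat $\theta\sigma^2=4/3$.
\end{itemize}
\end{remark}

\section{Derivation of the Limit ODE}\label{sec:ode}

The derivation has three steps:
\begin{itemize}
\item Compare one update with an update in which the step-sizes are frozen.
\item Compute the stationary mean of the meta-gradient for the frozen process.
\item Remove the fluctuations around this mean with a Poisson equation.
\end{itemize}

\subsection{Evolution over One Step}

The recursion \eqref{idbd} is unchanged if $(x_i,w_i,h_i,\alpha_i)$ is replaced by $(H_{ii}^{-1/2}x_i,H_{ii}^{1/2}w_i,H_{ii}^{1/2}h_i,H_{ii}\alpha_i)$. The matrix $S$ is also unchanged. We therefore assume that $H_{ii}=1$. The initial step-sizes are then fixed positive multiples of $\eta$.

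\paragraph{Notation}
Let $\mathcal F_n$ be generated by the samples with index less than $n$, and let $\E_n=\E[\,\cdot\mid\mathcal F_n]$. We often omit the index $n$. A superscript $+$ then denotes the next value and $\Delta$ the increment. The letters $c,C$ denote positive constants which may change between lines. Set
\[
e=w-w^*,\quad g=He,\quad z=(e,h),\quad\ell=1+|z|,\quad s=\sum_i\alpha_i,\quad u_i=\Delta\log\alpha_i=\theta\delta x_ih_i.
\]
The frozen increment $\Delta^0z$ is the vector with $e$-components $\alpha_i\delta x_i$ and $h$-components $\alpha_i(\delta x_i-x_i^2h_i)$.

\begin{lemma}\label{lem:inc}
Suppose the current state is such that $|u|\le1$ and $\alpha_i^+x_i^2\le1$ for all $i$, almost surely. Then
\[
|u_i|\le C\theta\ell|h_i|,\qquad\E_nu_i=-\theta g_ih_i,\qquad|\Delta z|+|\Delta^0z|\le Cs\ell.
\]
The two components of $\Delta z-\Delta^0z$ with index $i$ are bounded by $C\theta\ell^2\alpha_i|h_i|$. Also,
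\begin{equation}\label{moments}
\E_n\Delta^0z=-\begin{pmatrix}Ag\\A(g+h)\end{pmatrix},\qquad
\E_n\big[\Delta^0z(\Delta^0z)^\top\big]=\sigma^2\begin{pmatrix}AHA&AHA\\AHA&AHA\end{pmatrix}+O(s^2|z|^2).
\end{equation}
\end{lemma}

\begin{proof}
Since $\delta=\xi-x^\top e$, we have $|\delta|\le C\ell$ and $\E_n[\delta x]=-g$. Each component of $\Delta z$ with index $i$ is $\exp(u_i)$ times the same component of $\Delta^0z$. These facts give everything except the second moment. For that, write $\Delta^0z=\xi(Ax,Ax)+\Delta'$, where $\Delta'$ does not involve $\xi$ and $|\Delta'|\le Cs|z|$. The cross terms have mean zero because $\E[\xi\mid x]=0$.
\end{proof}

\subsection{The Frozen Process}

For fixed $\alpha\in(0,\infty)^d$, the leading terms of \eqref{moments} are the coefficients of the linear diffusion
\begin{equation}\label{frozen}
de=-Ag\,dt+\sigma AH^{1/2}dB_t,\qquad dh=de-Ah\,dt.
\end{equation}
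Denote its generator by $\cL_\alpha$. Its drift matrix is block triangular with diagonal blocks $-AH$ and $-A$, whose eigenvalues are negative. It therefore has a unique stationary law $\pi_\alpha$, which is a centered Gaussian. Define
\[
W=e^\top He+\tfrac12|h|^2,\qquad Q=\sum_i\alpha_i\big[(g_i+h_i)^2+g_i^2\big],\qquad N=\sigma^2\big(\tfrac12|\alpha|^2+\tr S^2\big).
\]
A direct calculation gives
\begin{equation}\label{LW}
\cL_\alpha W=-Q+g^\top Ah+N,\qquad Q\ge\tfrac13\sum_i\alpha_i(g_i^2+h_i^2)\ge c\,|z|^2\min_i\alpha_i.
\end{equation}

\begin{lemma}\label{lem:stat}
We have $\E_{\pi_\alpha}[g_ih_i]=\sigma^2\alpha_i\rho_i(\alpha)/2$. Consequently, $\E_{\pi_\alpha}Q\ge N+\sigma^2|\alpha|^2/4$.
\end{lemma}

\begin{proof}
All expectations are under $\pi_\alpha$. The covariance $P$ of $e$ solves $AHP+PHA=\sigma^2AHA$, so $P=\sigma^2A/2$ and $\E[g_ie_i]=\sigma^2\alpha_i/2$.

The difference $m=e-h$ satisfies $dm_i=\alpha_i(e_i-m_i)dt$. Stationarity of the vector $\E[em_i]$ gives $(AH+\alpha_iI)\E[em_i]=\alpha_i\E[ee_i]$. Since $H(AH+\alpha_iI)^{-1}=A^{-1/2}S(S+\alpha_iI)^{-1}A^{-1/2}$ and $S_{ii}=\alpha_i$,
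\[
\E[g_im_i]=\frac{\sigma^2\alpha_i}2\big[S(S+\alpha_iI)^{-1}\big]_{ii}=\frac{\sigma^2\alpha_i}2(1-\rho_i).
\]
Subtracting proves the first claim. The second follows from $\E[\cL_\alpha W]=0$, \eqref{LW} and $\rho_i\ge1/2$.
\end{proof}

\subsection{Identification of the Limit}

\begin{proof}[Proof of Theorem \ref{thm:ode}]
In this proof constants may depend on $T$ and $w_0$. Put $\omega=\theta/\eta\le1$ and $\beta_i=\log(\alpha_i/\eta)$. In these coordinates \eqref{ode} reads $\dot{\bar\beta}=-f(\bar\beta)$, where $f_i(\beta)=\sigma^2\exp(\beta_i)\rho_i(\exp\beta)/2$. The function $f$ is smooth, and the bounds on $\rho_i$ give a solution for all $t\ge0$.

Let $n_T=\lfloor T/(\theta\eta)\rfloor$. Let $\tau$ be the minimum of $n_T$ and the first $n$ at which $|\beta_n-\bar\beta(n\theta\eta)|>1$ or $\omega|z_n|^2>1$. Before $\tau$ we have $c\eta\le\alpha_i\le C\eta$ and $\theta\ell^2\le4\eta$, so Lemma \ref{lem:inc} applies for small $\eta$.

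Let $\nu=z^\top P(\beta)z$, with $P$ smooth. Before $\tau$,
\begin{equation}\label{quad}
|\E_n\Delta\nu-\cL_\alpha\nu|\le C(\eta^2|z|^2+\eta^4+\theta|z|^4),\qquad|\Delta\nu|^2\le C\eta^2(\eta^2+|z|^2+|z|^4),
\end{equation}
and the term $\theta|z|^4$ is absent if $P$ is constant. To see this, use \eqref{moments} for the frozen increment. Replacing $\Delta^0z$ by $\Delta z$ costs $C\eta\theta\ell^2|z|(|z|+\eta)$. Replacing $z^+$ by $z$ in $(z^+)^\top(\Delta P)z^+$ costs the same amount. Finally, $|\E_nz^\top(\Delta P)z|\le C|z|^2(|\E_nu|+\E_n|u|^2)\le C\theta|z|^4$. The second bound in \eqref{quad} follows from $|\Delta\nu|\le C\eta\ell(|z|+\eta)$.

By \eqref{LW}, $\cL_\alpha W=-\sum_i\alpha_i(2g_i^2+g_ih_i+h_i^2)+N$. Applying \eqref{quad} to $W$ therefore gives, before $\tau$,
\[
\E_n\Delta W\le-c\eta W+C\eta^2,\qquad\E_n\Delta(W^2)\le-c\eta W^2+C\eta^3.
\]
Summation and the maximal inequality for nonnegative supermartingales yield, for each $\eps>0$,
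\begin{equation}\label{sums}
\E\sum_{n<\tau}|z_n|^2\le\frac C\theta,\qquad\E\sum_{n<\tau}|z_n|^4\le\frac C\eta+\frac{C\eta}\theta,\qquad
\Pp\Big(\max_{n\le\tau}\omega|z_n|^2>\eps\Big)\le\frac{C(\omega^2+\theta)}{\eps^2}.
\end{equation}

Now consider the Poisson equation
\[
\cL_\alpha\nu_i=\eta\big(g_ih_i-\eta f_i(\beta)\big).
\]
It has a solution $\nu_i=z^\top P_i(\beta)z$ with $P_i$ smooth and independent of $\eta$. Indeed, matching the quadratic terms is a Lyapunov equation for a stable matrix. The constant terms then match because both sides have mean zero under $\pi_\alpha$, by Lemma \ref{lem:stat}.

Thus $\beta_i+\omega\nu_i$ has conditional increment $-\theta\eta f_i(\beta)$, up to $\omega$ times the error in \eqref{quad}. By \eqref{sums}, the expected sum of these errors before $\tau$ is at most $C(\eta+\omega^2)$. The martingale part has variance at most
\[
C\theta^2\,\E\sum_{n<\tau}(\eta^2+|z_n|^2+|z_n|^4)\le C\theta.
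\]
Also $\max_{n\le\tau}\omega|\nu_i|\to0$ in probability. Hence, uniformly in $n\le\tau$,
\[
\beta_n=\beta_0-\theta\eta\sum_{k<n}f(\beta_k)+o_{\Pp}(1).
\]
The discrete Gronwall inequality gives $\max_{n\le\tau}|\beta_n-\bar\beta(n\theta\eta)|\to0$ in probability. Together with \eqref{sums}, this shows that $\Pp(\tau=n_T)\to1$, which completes the proof.
\end{proof}

\section{Convergence for a Fixed Meta Step-Size}

Theorem \ref{thm:ode} concerns a finite rescaled horizon, on which the step-sizes are comparable. For Theorem \ref{thm:main} we need estimates which do not depend on their ratios. We proceed as follows:
\begin{itemize}
\item Bound the step-sizes from below along each trajectory.
\item Construct a bounded corrector from a discounted Poisson equation.
\item Prove a one-step Lyapunov inequality in a suitable region.
\item Show that the algorithm is unlikely to leave this region, and deduce the rates.
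\end{itemize}

\subsection{A Priori Bounds}\label{sec:apriori}

Define
\[
b_i=\alpha_i-\tfrac\theta2h_i^2,\qquad\psi(t)=\exp(-t)-1+t.
\]
If $\alpha_i^+x_i^2\le1$, then $\Delta h_i=\alpha_i^+x_i(\delta-x_ih_i)$. We also have $\Delta\alpha_i=\alpha_i^+(u_i-\psi(u_i))$. The terms $\alpha_i^+u_i$ cancel in $\Delta b_i$, which leaves the exact identity
\begin{equation}\label{bid}
\Delta b_i=\alpha_i^+\Big[\theta x_i^2h_i^2-\psi(u_i)-\tfrac\theta2\alpha_i^+x_i^2(\delta-x_ih_i)^2\Big].
\end{equation}

\begin{lemma}\label{lem:bar}
If $b_i>0$, $\theta\delta^2\le1/8$ and $\alpha_ix_i^2\le1/8$, then $b_i^+>0$ and
\[
\frac1{b_i^+}\le\frac1{b_i}+6\theta\delta^2x_i^2.
\]
\end{lemma}

\begin{proof}
Omit the index $i$. Since $\theta h^2<2\alpha$, we have $u^2=\theta\delta^2\cdot\theta x^2h^2\le1/32$. Hence $\alpha^+\le2\alpha$, the identity \eqref{bid} applies, and $\psi(u)\le u^2\le\theta x^2h^2/8$. Using $\alpha=b+\theta h^2/2$,
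\[
\tfrac\theta2\alpha^+(\delta-xh)^2\le2\theta\alpha(\delta^2+x^2h^2)\le2\theta\delta^2b+\tfrac38\theta h^2.
\]
Therefore $\Delta b\ge\alpha^+x^2(\theta h^2/2-2\theta\delta^2b)$. If the right side is negative, then $\theta h^2/2<b/4$, and so $\alpha^+\le5b/2$. In all cases $b^+\ge b(1-5\theta\delta^2x^2b)$. The claim follows because $5\theta\delta^2x^2b\le5/64$.
\end{proof}

\subsection{A Discounted Poisson Equation}

By Lemma \ref{lem:inc} and \eqref{LW}, the function $s/\theta+W$ has drift $N-Q$ to leading order. Lemma \ref{lem:stat} says that this is negative on average. We now construct a corrector which makes it negative pointwise. Below, $\alpha\exp(u)$ is understood componentwise, and $D_\alpha z=(A^{1/2}g,A^{1/2}h)$.

\begin{lemma}\label{lem:cor}
There are a function $U(\alpha,z)$ on $(0,\infty)^d\times\R^{2d}$ and constants $M,c>0$, all independent of $\theta$, such that
\begin{equation}\label{LU}
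0\le U\le Ms,\qquad\cL_\alpha U\ge N-Q+c(Q+s^2).
\end{equation}
Moreover, the function $\Psi_\alpha(u,v)=s^{-1}U(\alpha\exp(u),sD_\alpha^{-1}v)$ has derivatives of order at most three which are bounded on $\{|u|\le1\}\times\R^{2d}$, uniformly in $\alpha$.
\end{lemma}

\begin{proof}
Define
\[
F=\begin{pmatrix}S&0\\A&A\end{pmatrix},\qquad
\Sigma=\sigma^2\begin{pmatrix}S\\A\end{pmatrix}S\begin{pmatrix}S&A\end{pmatrix},\qquad
\Lambda=\begin{pmatrix}2I&I\\I&I\end{pmatrix}.
\]
Under \eqref{frozen}, the vector $\zeta=D_\alpha z$ has drift $-F\zeta$ and noise covariance $\Sigma$. Also $Q=\zeta^\top\Lambda\zeta$. These matrices are defined for every $\alpha\in[0,\infty)^d\setminus\{0\}$, and the eigenvalues of $F$ are nonnegative. For $\lambda>0$, set
\[
X(\alpha)=\int_0^\infty\exp(-\lambda st)\exp(-tF^\top)\,\Lambda\exp(-tF)\,dt,\qquad N_\lambda=\tr(X\Sigma).
\]
The matrix $X$ is positive definite and is the unique solution of $\lambda sX+F^\top X+XF=\Lambda$. It is homogeneous of degree $-1$ in $\alpha$. By Cramer's rule it is a smooth function of $(\sqrt{\alpha_i})_i$, including where some $\alpha_i$ vanish. The function $R=\zeta^\top X\zeta$ solves the discounted Poisson equation
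\begin{equation}\label{poisson}
\cL_\alpha R-\lambda sR=N_\lambda-Q.
\end{equation}

\emph{Choice of $\lambda$.} Consider the compact simplex $\{\alpha\ge0:s=1\}$. As $\lambda\downarrow0$, the continuous functions $N_\lambda$ increase to
\[
N_0=\int_0^\infty\tr\big(\Lambda\exp(-tF)\,\Sigma\exp(-tF^\top)\big)dt.
\]
If all $\alpha_i>0$, then $N_0=\E_{\pi_\alpha}Q>N$ by Lemma \ref{lem:stat}. If $\alpha$ has a smaller support $J$, the rows and columns of $F$ and $\Sigma$ with indices outside $J$ vanish. Then $N_0$ and $N$ equal the corresponding quantities for $\alpha_J$ and the submatrix $H_{JJ}$, so again $N_0>N$.

The increasing open sets $\{N_\lambda>N\}$ thus cover the simplex, and one of them equals it. Fix that $\lambda$. By compactness and homogeneity, for all $\alpha$,
\begin{equation}\label{Nl}
N+c_1s^2\le N_\lambda\le Cs^2,\qquad\frac csI\preceq X\preceq\frac CsI,\qquad\|\Sigma\|\le Cs^3,
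\end{equation}
with $c_1>0$.

\emph{Truncation.} Let $\varphi(r)=r/(1+r)$, and put $U_0=Ms\,\varphi(r)$ with $r=R/(Ms)$. Then
\[
\cL_\alpha U_0=\varphi'(r)\cL_\alpha R+\frac{2\varphi''(r)}{Ms}\,\zeta^\top X\Sigma X\zeta.
\]
We have $\max\{0,1-2r\}\le\varphi'\le1$ and $|\varphi''|\le2$. By \eqref{Nl}, both $rN_\lambda$ and the last term are bounded in absolute value by $CQ/M$, with $C$ independent of $M$. Hence \eqref{poisson} gives
\[
\cL_\alpha U_0\ge N_\lambda-(1+C/M)Q.
\]
Choose a constant $\gamma\in(0,1)$ with $\gamma N_\lambda\le c_1s^2/2$. Then choose $M$ with $(1-\gamma)(1+C/M)\le1-\gamma/2$. The function $U=(1-\gamma)U_0$ satisfies \eqref{LU}.

\emph{Derivatives.} Let $p=\alpha/s$, $k(u)=\sum_ip_i\exp(u_i)$ and $G_u=\diag(\exp(u/2),\exp(u/2))$. By homogeneity,
\[
\Psi_\alpha(u,v)=(1-\gamma)Mk(u)\Big(1-\frac1{1+v^\top Z(u)v}\Big),\qquad Z(u)=\frac{G_uX(p\exp(u))G_u}{Mk(u)}.
\]
The matrix $Z$ is smooth and positive definite as $(\sqrt p,u)$ ranges over a compact set. So $Z\succeq cI$, and its derivatives in $u$ are uniformly bounded. Every derivative of $(1+v^\top Zv)^{-1}$ is a finite sum of terms $O\big((1+|v|)^{2j}\big)(1+v^\top Zv)^{-j-1}$, and these are bounded.
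\end{proof}

\subsection{The Lyapunov Inequality}

Define $V=s/\theta+W-U$. We take $\theta_0\le1/(2M)$, so that in every state
\begin{equation}\label{Vb}
\frac s{2\theta}+W\le V\le\frac s\theta+W.
\end{equation}

\begin{lemma}\label{lem:drift}
There is $c_*>0$ such that the following holds for all sufficiently small $\eps$. If
\begin{equation}\label{good}
\min_ib_i>0,\qquad s\le\eps,\qquad\theta\ell^2\le\eps,\qquad s^2\le\eps\min_i\alpha_i,
\end{equation}
then $\E_n\Delta V\le-c_*(Q+s^2)$.
\end{lemma}

\begin{proof}
Constants here do not depend on $\eps$. From $b_i>0$ we get $\theta|h_i|\le\sqrt{2\theta\alpha_i}$. Together with \eqref{LW} and \eqref{good}, this gives
\begin{equation}\label{small}
|u|\le C\ell\sqrt{\theta s}\le C\eps,\qquad|\E_nu|\le C\sqrt{\theta Q},\qquad s^2|z|^2\le C\eps Q.
\end{equation}
In particular Lemma \ref{lem:inc} applies, and $|\Delta z-\Delta^0z|\le C\eps\sqrt{sQ}$. We treat the three terms of $V$ in turn.

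First, since $|\exp(u_i)-1-u_i|\le u_i^2\le C\theta^2\ell^2h_i^2$,
\begin{equation}\label{d1}
\E_n\Delta(s/\theta)=-g^\top Ah+O(\eps Q).
\end{equation}

Second, $W$ is a quadratic form with gradient $(2g,h)$, so
\[
W(z+\Delta z)-W(z+\Delta^0z)=\langle(2g,h),\Delta z-\Delta^0z\rangle+W(\Delta z)-W(\Delta^0z).
\]
The inner product is $O(\eps Q)$ by the componentwise bound in Lemma \ref{lem:inc}. The remaining difference is $O(\eps\sqrt{sQ}\,s\ell)=O(\eps(Q+s^2))$. Using \eqref{moments} and \eqref{small},
\begin{equation}\label{d2}
\E_n\Delta W=\cL_\alpha W+O(\eps(Q+s^2)).
\end{equation}

Third, write $\Psi=\Psi_\alpha$, $v=D_\alpha z/s$, $v_1=D_\alpha\Delta z/s$ and $v_0=D_\alpha\Delta^0z/s$. Since $\|D_\alpha\|\le C\sqrt s$, we have $|v_0|\le C\sqrt s\,\ell$ and $|v_1-v_0|\le C\eps\sqrt Q$. Split
\[
\frac{\Delta U}s=\big[\Psi(u,v+v_1)-\Psi(u,v+v_0)\big]+\big[\Psi(u,v+v_0)-\Psi(0,v+v_0)\big]+\big[\Psi(0,v+v_0)-\Psi(0,v)\big]
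\]
and use the derivative bounds of Lemma \ref{lem:cor}.
\begin{itemize}
\item The first bracket is $O(\eps\sqrt Q)$.
\item The second is $\nabla_u\Psi(0,v)\cdot u+O(|u|^2+|u||v_0|)$. By \eqref{small}, its conditional mean is $O(\sqrt{\theta Q}+\sqrt\theta\,s\ell^2)$.
\item The third equals its second-order Taylor polynomial up to $O(\min\{|v_0|^2,|v_0|^3\})$. Considering $|z|\le1$ and $|z|>1$ separately, this remainder is $O(s^{3/2}+s|z|^2)$. By \eqref{moments}, the polynomial has conditional mean $s^{-1}\cL_\alpha U+O(s|z|^2)$.
\end{itemize}
Multiplying by $s$ and using $\theta\le\eps$, $s\le\eps$ and \eqref{small}, we obtain
\begin{equation}\label{d3}
\E_n\Delta U=\cL_\alpha U+O(\sqrt\eps(Q+s^2)).
\end{equation}

Combining \eqref{d1}--\eqref{d3} with \eqref{LW} gives $\E_n\Delta V=N-Q-\cL_\alpha U+O(\sqrt\eps(Q+s^2))$. The result follows from \eqref{LU}.
\end{proof}

\subsection{Convergence Rates}

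\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $C_1\ge1$ such that $6\delta^2x_i^2\le C_1\ell^2$ always holds. Define
\[
a_0=\min_i\alpha_{0,i},\qquad\frac1{a_{n+1}}=\frac1{a_n}+C_1\theta\ell_n^2.
\]
Note that $a_{n+1}$ is $\mathcal F_n$-measurable. Fix a sufficiently small $\eps$, and call time $n$ \emph{regular} if \eqref{good} holds and $\min_ib_{n,i}\ge a_n$. At a regular time, \eqref{LW} gives $Q\ge ca|z|^2$, and Lemma \ref{lem:bar} gives $\min_ib_{n+1,i}\ge a_{n+1}$.

By \eqref{Vb}, at a regular time
\[
\theta\ell^2aV\le Cas+C(s+\theta\ell^2)a|z|^2\le Cas+C\eps Q.
\]
For $p\in\{1/2,1\}$ we have $a^{-p}\le(a^+)^{-p}\le a^{-p}(1+C_1\theta\ell^2a)$. Lemma \ref{lem:drift} and Young's inequality for $as$ therefore give, at regular times,
\begin{equation}\label{weighted}
\E_n\Delta(Va^{-p})\le a^{-p}\big(-\tfrac{c_*}2Q+C_2a^2\big).
\end{equation}

\emph{Proof of \eqref{prob}.} Set
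\[
Y_n=\frac{\theta V_n}{\sqrt{a_n}}+(1+4C_2)\sqrt{a_n},\qquad\tau=\inf\{n:Y_n>\eps_0\},\qquad\cE=\{\tau=\infty\},
\]
where $\eps_0\in(0,1)$ is a constant. For $n<\tau$, \eqref{Vb} gives $a\le1$, $s\le2\eps_0\sqrt a$ and $\theta\ell^2\le2\theta+C\eps_0$. If $\eps_0$ and $\theta_0$ are small enough, these bounds and $\min_ib_i\ge a$ imply \eqref{good}. Since $b_{0,i}=\alpha_{0,i}\ge a_0$, induction shows that every $n<\tau$ is regular.

At such times $\sqrt a-\sqrt{a^+}\ge\sqrt a\,(1-(1+\theta a)^{-1/2})\ge\theta a^{3/2}/4$. So \eqref{weighted} with $p=1/2$ shows that $Y_{n\wedge\tau}$ is a nonnegative supermartingale. The maximal inequality gives
\[
\Pp(\tau<\infty)\le Y_0/\eps_0\le C(\eta+\theta r_0^2)/\sqrt\eta.
\]
If $\tau=0$, the remaining claims are trivial. We may therefore assume $a_0\le1$.

\emph{Proof of \eqref{regret}.} Sum \eqref{weighted} with $p=1$ over $k<n\wedge\tau$. Using $Q\ge ca|z|^2$ and $a_k\le(1/a_0+\theta k)^{-1}$,
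\[
c\,\E\sum_{k<n\wedge\tau}|z_k|^2\le\frac{V_0}{a_0}+C_2\Big(a_0+\frac{\log(1+\theta a_0n)}\theta\Big).
\]
This proves \eqref{regret}, since $V_0/a_0\le C/\theta+Cr_0^2/\eta$.

\emph{Proof of \eqref{rate}.} Let $t_n=n+1/(\theta a_0)\ge2$. For $n<\tau$ we have $1/a_n\le1/a_0+C_1\eps n\le C_1\eps t_n$. As $\eps$ is small, it follows that $c_*Q\ge2W/t_n$. We also have $c_*s^2\ge2s/(\theta t_n)-1/(c_*\theta^2t_n^2)$. By Lemma \ref{lem:drift} and \eqref{Vb}, the numbers $\mu_n=\E[V_n\mathbf 1_{\{\tau>n\}}]$ satisfy
\[
\mu_{n+1}\le\Big(1-\frac2{t_n}\Big)\mu_n+\frac1{c_*\theta^2t_n^2},
\qquad\text{so that}\qquad
t_{n+1}\mu_{n+1}\le\Big(1-\frac1{t_n}\Big)t_n\mu_n+\frac2{c_*\theta^2t_n}.
\]
Hence $t_n\mu_n\le\max\{t_0V_0,\,2/(c_*\theta^2)\}\le C\theta^{-2}(1+\theta r_0^2/\eta)$, which gives \eqref{rate}.

\emph{Proof of \eqref{as}.} The process $V_n\mathbf 1_{\{\tau>n\}}$ is a nonnegative supermartingale with mean $O(1/n)$. The probability that it exceeds $j^22^{-j}$ at some time $n\ge2^j$ is therefore $O(j^{-2})$. The Borel--Cantelli lemma gives $V_n=O(n^{-1}\log^2n)$ almost surely on $\cE$. In particular $\ell_n\to1$, so $na_n\to1/(C_1\theta)$. Since $\alpha_{n,i}\ge a_n$, the proof is complete.
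\end{proof}

\section{The Threshold for the Meta Step-Size}

We now prove Theorem \ref{thm:thr}. Multiplying $\xi$, $e$ and $h$ by $\sqrt\theta$ reduces the problem to $\theta=1$ and $\xi=\pm\sqrt\kappa$, where $\kappa$ is the original value of $\theta\sigma^2$. Constants may depend on $\kappa$. Put
\[
m=e-h,\qquad b=\alpha-h^2/2,\qquad\cN_\eps=\{\alpha\le\eps,\ |e|\le\eps,\ |h|\le\eps\}.
\]
Whenever $\alpha^+\le1$, we have $\Delta m=\alpha^+h$ and $\Delta h=\alpha^+(\delta-h)$. On $\cN_\eps$ with $\eps$ small, $\delta^2=\kappa+O(\eps)$ and $\alpha^+=\alpha(1+\delta h+O(h^2))$. Therefore
\begin{equation}\label{sc}
\Delta m=\alpha h(1+O(\eps)),\qquad\E_n\Delta h=\alpha\big[-m-(2-\kappa+O(\eps))h\big],\qquad(\Delta h)^2=\alpha^2(\kappa+O(\eps)).
\end{equation}
Substituting $\psi(\delta h)=(\kappa/2+O(\eps))h^2$ and $\alpha=b+h^2/2$ in \eqref{bid} gives the pathwise relation
\begin{equation}\label{key}
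\Delta b=\alpha\Big[\Big(1-\frac{3\kappa}4+O(\eps)\Big)h^2-\Big(\frac\kappa2+O(\eps)\Big)b\Big].
\end{equation}

\subsection{Convergence below the Threshold}

\begin{proof}[Proof of Theorem \ref{thm:thr}(a)]
Let $\kappa<4/3$, and consider a state in $\cN_\eps$ with $b>0$. For small $\eps$, \eqref{key} gives $\Delta b\ge\alpha(ch^2-\kappa b)$. If the right side is negative, then $\alpha\le Cb$. Thus $b^+\ge b-Cb^2>0$. As long as the process stays in $\cN_\eps$, we therefore have $\alpha_n\ge b_n\ge(1/\eta+Cn)^{-1}$.

By \eqref{sc}, up to errors $O(\eps\alpha(b+h^2+m^2))$,
\begin{align*}
\E_n\Delta(h^2)&=\alpha\big[\kappa b-(4-\tfrac{5\kappa}2)h^2-2hm\big],\\
\E_n\Delta(hm)&=\alpha\big[h^2-(2-\kappa)hm-m^2\big],\\
\E_n\Delta(m^2)&=2\alpha hm.
\end{align*}
Define
\[
\widetilde V=\tfrac94b+h^2+\tfrac14hm+\big(1+\tfrac{2-\kappa}8\big)m^2.
\]
When $b>0$, this function is comparable to $b+h^2+m^2$, and hence to $\alpha+e^2+h^2$. Using \eqref{key},
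\[
\E_n\Delta\widetilde V=-\alpha\Big[\frac\kappa8b+\Big(\frac32-\frac{13\kappa}{16}\Big)h^2+\frac14m^2+O(\eps\widetilde V)\Big]\le-c\alpha\widetilde V.
\]

Stop when $\widetilde V$ first exceeds $c'\eps^2$, where $c'$ is small enough that the state lies in $\cN_\eps$ before then. The stopped process is a nonnegative supermartingale, so the probability of stopping is at most $C(\eta+e_0^2)$. On the complementary event, almost surely $\widetilde V_n$ converges and $\sum_n\alpha_n\widetilde V_n<\infty$. Since $\sum_n\alpha_n=\infty$ there, the limit is zero.
\end{proof}

\subsection{Failure above the Threshold}

We use two facts which restrict the long-run behaviour of the step-size.

\begin{lemma}\label{lem:two}
\begin{itemize}
\item[(i)] The event that $\alpha_n\to0$, $\sup_n|h_n|<\infty$ and $\sum_n\max\{e_nh_n,0\}<\infty$ has probability zero.
\item[(ii)] Let $f_n$ be adapted and $G_n\in\mathcal F_n$. Suppose that $|f_n|,|f_{n+1}|\le C$ and $\E_n\Delta f\le-c\alpha_n$ on $G_n$. Then $\sum_n\alpha_n<\infty$ almost surely on the event that $G_n$ holds for all large $n$.
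\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $\sum_{k<n}\xi_kh_k=\log(\alpha_n/\eta)+\sum_{k<n}e_kh_k$, which tends to $-\infty$ on the stated event. For each integer $L$, the martingale $\sum_{k<n}\xi_kh_k\mathbf 1_{\{|h_k|\le L\}}$ has bounded increments. Such a martingale almost surely either converges to a finite limit or is unbounded in both directions \cite[Theorem 4.3.1]{durrett}. So the event is null.

(ii) Fix $n_0$, and let $\tau$ be the first $n\ge n_0$ at which $G_n$ fails. Optional stopping gives $c\,\E\sum_{n_0\le n<\tau}\alpha_n\le2C$. Take the union of the events $\{\tau=\infty\}$ over $n_0$.
\end{proof}

\begin{lemma}\label{lem:origin}
Almost surely on $\{e_n\to0\}$, we have $\alpha_n\to0$ and $h_n\to0$.
\end{lemma}

\begin{proof}
On this event $\Delta e=\alpha^+\delta\to0$ and $|\delta|\to\sqrt\kappa$, so $\alpha_n\to0$. Eventually $m^+=(1-\alpha^+)m+\alpha^+e$. If $\sum_n\alpha_n=\infty$, this implies $m_n\to0$, and hence $h_n\to0$.

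If $\sum_n\alpha_n<\infty$, then $h_n$ converges to some $h_\infty$. Suppose that $h_\infty>0$; the negative case is symmetric. For large $n$,
\[
\Delta\Big(e-\frac\alpha{h_\infty}\Big)=\alpha^+\Big(\delta-\frac{1-\exp(-\delta h)}{h_\infty}\Big)=\alpha^+\Big(\frac{\psi(\xi h_\infty)}{h_\infty}+o(1)\Big)>0.
\]
So $e_n-\alpha_n/h_\infty$ eventually increases to zero, which gives $e_nh_n\le2\alpha_n$ for large $n$. By Lemma \ref{lem:two}(i), this case has probability zero.
\end{proof}

Let $\Omega_0$ be the event that $(\alpha_n,e_n,h_n)\to0$. We rule out each sign of $b$ on $\Omega_0$.

\begin{lemma}\label{lem:pos}
If $\kappa>4/3$, the event that $\Omega_0$ occurs and $b_n>0$ for all large $n$ has probability zero.
\end{lemma}

\begin{proof}
Fix a small $\eps$ and an integer $n_0$. Let $\Omega_1$ be the part of $\Omega_0$ on which the state is in $\cN_\eps\cap\{b>0\}$ for all $n\ge n_0$. It suffices to show that $\Pp(\Omega_1)=0$. In this region $h^2\le2\alpha$, and \eqref{key} gives $\Delta b\le-c\alpha^2$. Therefore, on $\Omega_1$,
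\begin{equation}\label{tail}
\sum_{j\ge n}\alpha_j(\alpha_j+h_j^2)\le C_3b_n\qquad(n\ge n_0).
\end{equation}

\emph{Step 1.} We claim that, for a large constant $K$ and all $n\ge n_0$,
\begin{equation}\label{half}
\Pp(\Omega_1\mid\mathcal F_n)\le\tfrac12\quad\text{whenever}\quad r^2:=h_n^2+m_n^2\ge Kb_n>0.
\end{equation}
Starting at time $n$, sum the martingale differences $\Delta h_j-\E_j\Delta h_j$. Retain the $j$th term only if the state at time $j$ is in $\cN_\eps$ and $\sum_{k=n}^j\alpha_k^2\le C_3b_n$. All terms are retained on $\Omega_1$. The resulting martingale has conditional variance at most $Cb_n$. By Doob's inequality, it stays within $Cr/\sqrt K$ of zero with conditional probability at least $1/2$. We show that this event is disjoint from $\Omega_1$.

Suppose that both occur, and put $t_j=\sum_{k=n}^{j-1}\alpha_k$. If $t_j\le2$, then \eqref{tail} and the Cauchy--Schwarz inequality give $\sum_{k=n}^{j-1}\alpha_k|h_k|\le Cr/\sqrt K$. Summing \eqref{sc}, we obtain
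\begin{equation}\label{line}
|m_j-m_n|+|h_j-(h_n-m_nt_j)|\le Cr/\sqrt K\qquad\text{whenever }t_j\le2.
\end{equation}
If $t_j\le2$ for all $j$, letting $j\to\infty$ gives $r\le Cr/\sqrt K$, which is false for large $K$. Otherwise, \eqref{tail} and \eqref{line} give
\[
\frac{Cr^2}K\ge\sum_{j:\,t_j\le2}\alpha_j(h_n-m_nt_j)^2\ge\int_0^2(h_n-m_nt)^2dt-C\eps r^2\ge cr^2,
\]
where we used that the Riemann sum has mesh at most $\eps$. This is also false for large $K$, which proves \eqref{half}. By L\'evy's zero--one law, almost surely on $\Omega_1$ we have $h_n^2+m_n^2<Kb_n$ for all large $n$.

\emph{Step 2.} Let $G_n$ be the event that $h_n^2+m_n^2<Kb_n$ and the state is in $\cN_{\eps'}$, with $\eps'\le\eps$ chosen below. Constants may now depend on $K$. On $G_n$,
\[
b\le\alpha\le Cb,\qquad b^+=b(1+O(\alpha)),\qquad\Delta h=\alpha\xi+O(\alpha\sqrt b).
\]
Thus $v=h/\sqrt b$ satisfies $|v|\le\sqrt K$ and $\Delta v=\alpha\xi/\sqrt b+O(\alpha)$. For small $\eps'$, it follows that
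\[
|\E_n\Delta v|\le C\alpha,\qquad\E_n(\Delta v)^2\ge\kappa\alpha/2,\qquad|\Delta v|\le C\sqrt\alpha.
\]
Take $L$ large, and then $\eps'$ so small that $L|\Delta v|\le1$. Then
\[
\E_n\exp(L\Delta v)-1\ge(L^2\kappa/8-CL)\alpha\ge\alpha.
\]
Lemma \ref{lem:two}(ii) with $f=-\exp(Lv)$ shows that $\sum_n\alpha_n<\infty$ almost surely on $\Omega_1$. But then $b^+\ge(1-C\alpha)b$ keeps $b_n$ bounded away from zero, which contradicts $\alpha_n\to0$.
\end{proof}

\begin{lemma}\label{lem:neg}
If $\kappa>4/3$, the event that $\Omega_0$ occurs and $b_n<0$ for all large $n$ has probability zero.
\end{lemma}

\begin{proof}
On this event, eventually $\alpha<h^2/2$, so $|\Delta h|\le Ch^2$ and $h$ keeps its sign. By symmetry, suppose that $h>0$. Then $m$ eventually increases strictly to zero, so $m<0$.

We first show that $\sum_n\alpha_n<\infty$. On $\cN_\eps\cap\{b<0,\,h>0,\,m<0\}$, put $k=-m$, $q=h+k$ and $f=k/q$. By \eqref{sc} and $\alpha<h^2/2$,
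\[
|\Delta q|\le C\eps q,\qquad\E_n\Delta q=\alpha\big[k-(3-\kappa+O(\eps))h\big],\qquad(\Delta q)^2\le\alpha h^2\big(\tfrac\kappa2+O(\eps)\big).
\]
We have the identity $\Delta f=\Delta k/q^+-k\Delta q/q^2+k(\Delta q)^2/(q^2q^+)$. Since $h\le q$, it gives
\begin{align*}
\E_n\Delta f&\le\frac\alpha{q^2}\Big[-hq-k^2+(3-\kappa)hk+\frac\kappa2hk+O(\eps q^2)\Big]\\
&=-\frac\alpha{q^2}\Big[(h-k)^2+\frac\kappa2hk+O(\eps q^2)\Big]\le-\frac\alpha7.
\end{align*}
The last step uses $q^2=(h-k)^2+4hk$ and $\kappa/8>1/6$. Both $f$ and $f^+$ are bounded, so Lemma \ref{lem:two}(ii) gives $\sum_n\alpha_n<\infty$ almost surely on our event.

Next let $r=\sqrt{-2b}=\sqrt{h^2-2\alpha}\le h$. By \eqref{key} and $\kappa>4/3$,
\[
\Delta(r^2)=2\alpha\Big[\Big(\frac{3\kappa}4-1+O(\eps)\Big)h^2-\Big(\frac\kappa4+O(\eps)\Big)r^2\Big]\ge\alpha r^2(\kappa-2-C\eps)\ge-\alpha r^2.
\]
For small $\eps$, this gives $\Delta r\ge-\frac23\alpha h$, while $\Delta m\ge\frac23\alpha h$. Hence $m+r$ is eventually nondecreasing. Its limit is zero, so $m\le-r$ and
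\[
eh=(h+m)h\le(h-r)h=\frac{2\alpha h}{h+r}\le2\alpha.
\]
Lemma \ref{lem:two}(i) now shows that the event has probability zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:thr}(b)]
By Lemma \ref{lem:origin}, it suffices to show that $\Pp(\Omega_0)=0$. If the state is in $\cN_\eps$ and $b\le0$, then $h\ne0$, and \eqref{key} with $\kappa>4/3$ gives $b^+<0$ for small $\eps$. On $\Omega_0$, the sequence $b_n$ is therefore eventually positive or eventually negative. Lemmas \ref{lem:pos} and \ref{lem:neg} exclude both cases.
\end{proof}

\appendix
\section{The Exceptional Event Cannot Be Removed}\label{app}

\begin{proposition}
Let $d=1$, $x_n=1$ and $w_0=w^*$, and let $\xi_n$ be uniform on $[-1,1]$. For every $\theta,\eta>0$, with positive probability $w_n-w^*\ge2$ for all large $n$.
\end{proposition}

\begin{proof}
If $e\ge2$ and $h\ge1$, then $\delta\le-1$ and $\alpha^+=\alpha\exp(-\theta|\delta|h)$. Hence $\alpha^+\le\alpha\exp(-\theta)$, and both $|\Delta e|$ and $|\Delta h|$ are at most $2\alpha/\theta$. Summing a geometric series shows that $e\ge2$ and $h\ge1$ forever after the process enters the open set
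\[
\mathcal T=\{e>3,\ h>2,\ \alpha<\theta(1-\exp(-\theta))/2\}.
\]
The updates are continuous in the noise. It therefore suffices to find a finite noise sequence in $(-1,1)$ which leads to $\mathcal T$. While $|e|<1/2$, we can produce any $\delta\in[-1/4,1/4]$ by taking $\xi=e+\delta$.

We first make $\alpha$ large. Let $t(\alpha)=\min\{1/4,\,1/(10\alpha),\,(\theta\alpha)^{-1/2}\}$. From a state with $h=0$ and $|e|<1/2$, take two steps with $\delta=t(\alpha)$ if $e\le0$, or two steps with $\delta=-t(\alpha)$ if $e>0$. This increases $\log\alpha$ by $\theta\alpha t(\alpha)^2\le1$. It moves $e$ by less than $2/5$, so $|e|<1/2$ throughout. By continuity, the same holds with at least half of that increase if $|h|$ is small enough. Steps with $\delta=0$ make $|h|$ arbitrarily small without changing $e$ or $\alpha$, so the procedure can be repeated. Since $\theta\alpha t(\alpha)^2$ is positive and continuous, $\alpha$ becomes arbitrarily large.

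Once $\alpha\ge1$, a step with $\delta=0$ gives $h=0$. A step with $\delta=1/4$ then gives $h=\alpha/4$ and $|e-\alpha/4|<1/2$. One further step with $\xi=0$ replaces $\alpha$ by $\alpha\exp(-\theta eh)$. If $\alpha$ was large enough, the resulting state lies in $\mathcal T$.
\end{proof}

\end{document}
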